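# On the Worst-Case Optimality of the Logarithm among Data-Independent Barriers in Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Many barrier functions define central paths for linear programs over a symmetric cone of rank $r$. We prove that, in the worst case, no barrier chosen independently of the problem data has paths that are substantially easier to follow than those of the logarithm. We allow every barrier of Legendre type, whether or not it is spectral or self-concordant, and the barrier may change along the path. For large $r$, and for $\log(1/\varepsilon)$ between $1$ and a fixed power of $r$, we construct a program whose central path oscillates $\Omega(\sqrt r\log(1/\varepsilon))$ times while the optimality gap is reduced by the factor $\varepsilon$. A polygonal curve that follows this path within a constant factor needs that many segments, and the logarithmic barrier attains the bound. With no restriction on the accuracy, every such barrier has a central path with $2^{\Omega(r)}$ oscillations of any prescribed amplitude.

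**Keywords** Symmetric cone programming · Central paths · Barrier functions · Iteration complexity · Euclidean Jordan algebra

**Mathematics Subject Classification** 90C25 · 90C51 · 90C60

## 1 Introduction

Interior-point methods solve a linear program over a symmetric cone by following a central path, and this path depends on the choice of a barrier function. On a cone of rank $r$, the barrier $-\log\det$ leads to the classical bound of $O(\sqrt r\log(1/\varepsilon))$ iterations [1–3].

Ramírez and Sossa [4] developed a theory of central paths for a much larger class of barriers, which contains the entropy, the inverse barrier and power barriers. They recall from [3] that the logarithm is the best choice according to the complexity estimates that are available. This leaves open whether the advantage belongs to the logarithm or only to the estimates. Could the paths of some other barrier be followed in fewer steps?

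Earlier work answers this question for restricted barriers or restricted steps. The parameter of a self-concordant barrier on the cone is at least $r$ [5], but this only compares upper bounds. The Riemannian lower bounds of Nesterov and Todd [6] concern short primal–dual steps and self-concordant barriers. For the logarithm, Deza, Nematollahi and Terlaky [7] constructed paths with $\sqrt r$ sharp turns, up to logarithmic factors; see also [8]. When the accuracy is unrestricted, Allamigeon, Benchimol, Gaubert and Joswig [9] proved an exponential lower bound for the logarithm. Allamigeon, Gaubert and Vandame [10] extended it to self-concordant barriers; see also [11]. We know of no earlier lower bound that applies to all barriers of a cone.

In this work, a barrier is any function of Legendre type on the cone. A different barrier may be used at each value of the optimality gap, provided that all of them are chosen before the problem data. We count how many times the ratio of two nonnegative linear forms passes between $\rho$ and $1/\rho$ along the path, and we prove two results.

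- If $\rho\ge2$, $1\le\log(1/\varepsilon)\le r^A$ and $r/(\rho A^3)$ exceeds an absolute constant, every barrier has a path with $\Omega(A^{-3/2}\sqrt{r/\rho}\,\log(1/\varepsilon))$ such oscillations while the gap is reduced by the factor $\varepsilon$ (Theorem 5.1). The logarithm never produces more than $10\sqrt{r/\rho}\,\log(1/\varepsilon)$ of them. For each fixed integer $A\geq1$, it is therefore optimal up to a constant, simultaneously in $r$, $\rho$ and $\varepsilon$.
- If $r\ge22$ and $\rho>1$, every barrier has a path with at least $2^{r/3}/(64r^2)$ such oscillations in total (Theorem 5.2).

Both results give lower bounds for methods that stay within a bounded factor of the path, including methods with long, infeasible or higher-order steps.

The main difficulty is that the path of an arbitrary barrier cannot be computed. We fix one polytope and embed it in the cone at random. A barrier chosen beforehand cannot concentrate its force on the few constraints that produce the oscillations. Our polytope is a hyperbolic, many-fold version of the folding construction of Ben-Tal and Nemirovski [12], and it is related to the deformed products of Amenta and Ziegler [13]. The use of repeated redundant constraints comes from [7]. The comparison with the largest feasible slacks in Lemma 4.3 is in the spirit of [9, 14].

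The paper is organized as follows. Section 2 introduces the barriers and studies them under random scaling. Section 3 defines central paths and their oscillations, and treats the logarithm. Section 4 constructs the programs, and Sect. 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 Euclidean Jordan Algebras

The facts in this subsection can be found in [15]. Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$, with inner product $\langle x,x'\rangle=\operatorname{tr}(x\circ x')$. Its cone of squares $\mathcal K$ is self-dual, and $x\preceq x'$ means $x'-x\in\mathcal K$.

We fix a Jordan frame $\{c_1,\dots,c_r\}$. It is an orthonormal family whose sum is the unit element. A combination $\sum_jx_jc_j$ lies in $\mathcal K$ if and only if all $x_j\ge0$, and in $\operatorname{int}\mathcal K$ if and only if all $x_j>0$.

For $a\in\operatorname{int}\mathcal K$, the quadratic representation $P(a)$ is a self-adjoint linear automorphism of $\mathcal K$. It sends the unit to $a^2$, its inverse is $P(a^{-1})$, and $(P(a)x)^{-1}=P(a^{-1})x^{-1}$ for $x\in\operatorname{int}\mathcal K$.

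### 2.2 Barrier Functions for Symmetric Cones

A *barrier* is a lower semicontinuous convex function $F:\mathbb V\to\mathbb R\cup\{+\infty\}$ with the following properties:

- $\operatorname{int}\mathcal K\subseteq\operatorname{dom}F\subseteq\mathcal K$;
- $F$ is differentiable and strictly convex on $\operatorname{int}\mathcal K$;
- $\|\nabla F(x)\|\to\infty$ as $x$ tends to a boundary point of $\mathcal K$.

These are the functions of Legendre type on $\mathcal K$ [16, Sect. 26]. Their gradients are continuous on $\operatorname{int}\mathcal K$.

*Example 2.1* By [4, Proposition 2.3], the spectral functions $\Psi_v(x)=\sum_iv(\lambda_i(x))$ studied in that paper are barriers. They include those given by $v(t)=-\log t$, $t-\log t$, $t\log t-t$ and $1/t$. Self-concordant barriers of $\mathcal K$ and weighted logarithmic barriers of the orthant are further examples.

For $z\in\mathbb R^r$, $T\in\mathbb R$ and $h>0$, we define
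$$Y(z):=\sum_je^{z_j}c_j,\qquad \kappa_j(z):=-e^{z_j}\langle\nabla F(Y(z)),c_j\rangle,\qquad Q_h:=[-T-h,-T+h]^r.$$
The number $\kappa_j(z)$ measures the force of the barrier on the $j$th coordinate. It equals $1$ for the logarithm. The first lemma shows that these forces are essentially nonnegative near the apex of the cone.

**Lemma 2.1** *Let $F$ be a barrier and $h>0$. If $T$ is large enough, every $z\in Q_h$ satisfies*
$$\sum_j\kappa_j(z)\ge\tfrac34\|\kappa(z)\|_1>0,\tag{1}$$
$$F\Big(\sum_jx_jc_j\Big)>F(Y(z))\quad\text{whenever }0\le x_j\le\tfrac12e^{z_j}\text{ for all }j.\tag{2}$$

*Proof* Suppose that (1) fails at points $z^n$ corresponding to $T_n\to\infty$. Then $Y_n:=Y(z^n)\to0$, so $\|\nabla F(Y_n)\|\to\infty$. Along a subsequence, $z^n_j+T_n\to\bar z_j$ for all $j$, and $-\nabla F(Y_n)/\|\nabla F(Y_n)\|\to u\ne0$.

For $x\in\operatorname{int}\mathcal K$, divide the inequality $\langle\nabla F(Y_n)-\nabla F(x),Y_n-x\rangle\ge0$ by $\|\nabla F(Y_n)\|$. In the limit, $\langle u,x\rangle\ge0$, and hence $u\in\mathcal K$. A positive multiple of $\kappa(z^n)$ thus converges to the vector $(e^{\bar z_j}\langle u,c_j\rangle)_j$. This vector is nonnegative, and it is nonzero because $\operatorname{tr}u>0$. Therefore (1) holds for large $n$, a contradiction.

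Let $\kappa^+$ and $\kappa^-$ be the sums of the positive and negative parts of the $\kappa_j(z)$. By (1), $\kappa^+\ge7\kappa^-$ and $\kappa^+>0$. By convexity, the difference of the two sides of (2) is at least $\sum_j\kappa_j(z)(1-x_je^{-z_j})\ge\kappa^+/2-\kappa^->0$. □

Apart from convexity and Lemma 2.1, the next proposition is all that the lower bounds require of a barrier.

**Proposition 2.1** *Let $R>0$ and $h:=4rR$, and let $T$ be such that (1) and (2) hold on $Q_{h+2R}$. Choose independently a point $a$ uniformly in $Q_h$ and a permutation $\pi$ uniformly among the $r$ cyclic shifts of $\{1,\dots,r\}$. Given $y\in[e^{-R},e^R]^r$, define $z$ by*
$$z_{\pi(j)}:=a_{\pi(j)}+\log y_j.\tag{3}$$

(a) *For every $j$, the expectation of $|\kappa_{\pi(j)}(z)|/\|\kappa(z)\|_1$ is at most $2/r$.*

(b) *Let $C\ge2$ satisfy $r\log C\le R$. Let $\chi^m\in\mathbb R^r$ have $m$th entry $-r\log C$ and all other entries $\log C$. Then $F(Y(z+\chi^{\pi(r)}))>F(Y(z))$ with probability at least $1/(2r)$.*

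*Proof* Given $\pi$, the point $z$ is uniform on a translate of $Q_h$ that contains $Q_{h-R}$ and is contained in $Q_{h+R}$. The choice of $h$ gives $\operatorname{vol}Q_{h+R}\le2\operatorname{vol}Q_h$ and $\operatorname{vol}Q_{h-2R}\ge\frac12\operatorname{vol}Q_h$.

Part (a). Since $\pi(j)$ is uniform on $\{1,\dots,r\}$, the expectation is at most
$$\frac1{r\operatorname{vol}Q_h}\sum_{m=1}^r\int_{Q_{h+R}}\frac{|\kappa_m(z')|}{\|\kappa(z')\|_1}\,dz'=\frac{\operatorname{vol}Q_{h+R}}{r\operatorname{vol}Q_h}\le\frac2r.$$

Part (b). Let $Z_m:=\{z'\in Q_{h-R}:F(Y(z'+\chi^m))>F(Y(z'))\}$. For $z^0\in Q_{h-2R}$, put $z^m:=z^0+\chi^1+\dots+\chi^m$. All these points lie in $Q_{h-R}$, and $Y(z^r)=Y(z^0)/C$. By (2), $F(Y(z^r))>F(Y(z^0))$, so $z^{m-1}\in Z_m$ for some $m$.

Thus $Q_{h-2R}$ is covered by one translate of each $Z_m$, and $\sum_m\operatorname{vol}Z_m\ge\frac12\operatorname{vol}Q_h$. The probability in question is at least $\sum_m\operatorname{vol}Z_m/(r\operatorname{vol}Q_h)\ge1/(2r)$. □

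## 3 Central Paths

We consider the symmetric cone program
$$\min\{f(x):\mathcal Ax=b,\ x\in\mathcal K\},\tag{P}$$
where $f$ and $\mathcal A$ are linear. We call it *admissible* if its feasible set is bounded and meets $\operatorname{int}\mathcal K$. We write $\operatorname{gap}(x)$ for the difference between $f(x)$ and the optimal value.

A *barrier schedule* is an arbitrary family $(F_\gamma)_{\gamma>0}$ of barriers. Its *central path* on an admissible program is
$$x[\gamma]:=\operatorname{argmin}\{F_\gamma(x):x\text{ feasible},\ \operatorname{gap}(x)\le\gamma\},\qquad\gamma>0.\tag{4}$$
The set in (4) is compact and meets $\operatorname{int}\mathcal K$. Hence a minimizer exists, it is interior by [16, Lemma 26.2], and it is unique.

A single barrier $F$ is the constant schedule $F_\gamma=F$. In this case, the optimality conditions provide $t\ge0$ with
$$t\nabla f+\nabla F(x[\gamma])\perp\ker\mathcal A,\qquad t\,(\gamma-\operatorname{gap}(x[\gamma]))=0.\tag{5}$$
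Thus $x[\gamma]$ minimizes $f+\mu F$ on the feasible set for $\mu=1/t$. In other words, (4) is the usual central path, parametrized by the gap and completed by its endpoint at $\mu=\infty$.

An *$\varepsilon$-window* is an interval $[\varepsilon\bar\gamma,\bar\gamma]$ with $\bar\gamma>0$. For $\rho>1$, we say that the path makes *$N$ oscillations of amplitude $\rho$* on an interval $U$ if there are $u,u'\in\mathcal K\setminus\{0\}$ and $\gamma_0>\dots>\gamma_N$ in $U$ such that the ratios
$$\langle u,x[\gamma_l]\rangle/\langle u',x[\gamma_l]\rangle,\qquad l=0,\dots,N,$$
are alternately at least $\rho$ and at most $1/\rho$.

A *curve with $m$ steps of order $p$* is a continuous map $\tilde x:[0,m]\to\mathbb V$ that is polynomial of degree at most $p$ on each interval $[i-1,i]$. It *follows the path within the factor $\beta$* on $U$ if there is a nonincreasing map $\theta:U\to[0,m]$ with
$$\beta^{-1}x[\gamma]\preceq\tilde x(\theta(\gamma))\preceq\beta\,x[\gamma]\qquad\text{for all }\gamma\in U.$$
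The curve need not be feasible, and its steps may have any length. For comparison, a point of a Dikin ellipsoid of radius $\alpha<1$ is within the factor $1/(1-\alpha)$ of its center.

**Proposition 3.1** *Suppose that the path makes $N$ oscillations of amplitude $\rho>\beta^2$ on $U$. Then a curve that follows it within the factor $\beta$ on $U$ needs at least $N/p$ steps of order $p$.*

*Proof* The function $\psi:=\langle u-u',\tilde x(\cdot)\rangle$ has strictly alternating signs at the times $\theta(\gamma_l)$. For $l<N$, consider the first zero of $\psi$ after $\theta(\gamma_l)$. These $N$ zeros are distinct. Since $\psi$ does not vanish just before them, each is a root of a nonzero polynomial piece of $\psi$. Such a piece has at most $p$ roots. □

The next proposition is a form of the classical upper bound for the logarithm. We prove it in the present terms so that it can be compared with the lower bounds.

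**Proposition 3.2** *Let $F=-\log\det$, $2\le\rho\le r$ and $\log(1/\varepsilon)\ge1$. On every $\varepsilon$-window of an admissible program, the path makes at most $10\sqrt{r/\rho}\,\log(1/\varepsilon)$ oscillations of amplitude $\rho$. It can be followed there within the factor $\rho$ with at most that many line segments.*

*Proof* Call $x,x'\in\operatorname{int}\mathcal K$ *close* if $\rho x-x'$ and $\rho x'-x$ lie in $\operatorname{int}\mathcal K$. If they are not close, then $P(x'^{-1/2})x$ has an eigenvalue outside $]1/\rho,\rho[$. Denoting its eigenvalues by $\lambda_i$, we obtain
$$\langle x'^{-1}-x^{-1},x-x'\rangle=\sum_i(\lambda_i+\lambda_i^{-1}-2)\ge(\rho-1)^2/\rho\ge\rho/4.\tag{6}$$

Let $\gamma_0>\dots>\gamma_n$ lie in an interval $[\gamma/2,\gamma]$, and suppose that no two consecutive points $x_l:=x[\gamma_l]$ are close. Let $t_l$ be their multipliers in (5), and let $x^*$ solve (P). Then $t_l\gamma_l=\langle x_l^{-1},x_l-x^*\rangle\le r$, so $t_l\le2r/\gamma$. By (5) and (6),
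$$(t_{l+1}-t_l)\big(\operatorname{gap}(x_l)-\operatorname{gap}(x_{l+1})\big)\ge\rho/4.$$
Both factors are positive, because $t_l>t_{l+1}$ would imply $\operatorname{gap}(x_l)=\gamma_l>\operatorname{gap}(x_{l+1})$. Summing square roots and applying the Cauchy–Schwarz inequality, we get $n\sqrt\rho/2\le\sqrt{(2r/\gamma)\gamma}$.

It follows that such a sequence in an $\varepsilon$-window has at most
$$\lceil\log_2(1/\varepsilon)\rceil\big(1+\sqrt{8r/\rho}\big)\le10\sqrt{r/\rho}\,\log(1/\varepsilon)$$
terms. Consecutive points of an oscillating sequence are not close, which proves the first claim.

For the second claim, start at the top of the window. Let $\gamma_{l+1}$ be the largest value below $\gamma_l$ in the window at which the (continuous) path is not close to $x[\gamma_l]$, for as long as there is one. The polygon through the points $x[\gamma_l]$ follows the path within the factor $\rho$. □

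## 4 A Family of Folded Programs

Let $\mathcal H$ be the two-dimensional space of functions spanned by $\cosh$ and $\sinh$. It is invariant under translations and reflections of the argument. An element of $\mathcal H$ is determined by its values at two points. If both values are nonnegative, it is nonnegative between these points.

Suppose that $g\in\mathcal H$ is nonnegative on $[\xi-\eta,\xi+\eta]$. From $g(\xi+t)=g(\xi)\cosh t+g'(\xi)\sinh t$, we get $|g'(\xi)|\le g(\xi)\coth\eta$. Hence
$$|g(\varphi)|\le\Big(1+\frac{\tanh|\varphi-\xi|}{\tanh\eta}\Big)g(\xi)\cosh(\varphi-\xi),\qquad\varphi\in\mathbb R.\tag{7}$$
The factor in parentheses is always at most $1+\coth\eta$. By concavity of $\tanh$ on $[0,\infty[$, it is at most $1+M$ when $|\varphi-\xi|\le M\eta$ and $M\ge1$.

Fix $\delta>0$ and integers $s,q\ge2$. Put
$$L_s:=\delta,\qquad L_i:=2\delta q^{s-1-i}\quad(0\le i<s),\qquad\Theta:=L_0,$$
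and assume that $\Theta\ge2$. The *folding maps* are $\sigma_i(\varphi):=\operatorname{dist}(\varphi,2L_i\mathbb Z)$. Each $\sigma_i$ maps every interval between consecutive multiples of $L_i$ isometrically onto $[0,L_i]$. Moreover, $\sigma_i\circ\sigma_{i-1}=\sigma_i$.

The variable of our programs is $\omega=(g_1,\dots,g_s,\zeta)\in\mathcal H^s\times\mathbb R$. We set $g_{s+1}:=\zeta\cosh(\cdot-\delta/2)$. For $1\le i\le s$, the *walls of stage $i$* are the linear forms
$$\omega\mapsto g_i(\varphi)-g_{i+1}(\sigma_i(\varphi)),\qquad\varphi\in L_i\mathbb Z\cap[0,L_{i-1}].$$
There are $k:=(s-1)(q+1)+3$ walls, which we denote by $w_1,\dots,w_k$. The walls of stage $s$ given by $\varphi=0$ and $\varphi=2\delta$ are also denoted by $w^-$ and $w^+$. We assume that $k<r$ and put $w_{k+1}=\dots=w_r:=\zeta$. Finally, let
$$\mathcal W:=\{\omega:\ g_1(1)=1,\ w_j(\omega)\ge0\text{ for all }j\}.$$

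For $a\in\mathbb R^r$ and a permutation $\pi$, define
$$X(\omega):=\sum_{j=1}^re^{a_{\pi(j)}}w_j(\omega)\,c_{\pi(j)}.$$
This linear map is injective: if all $w_j(\omega)$ vanish, then so do $\zeta,g_s,\dots,g_1$ in turn. We denote by $P(a,\pi)$ the program (P) whose affine space is $X(\{\omega:g_1(1)=1\})$ and whose objective satisfies $f(X(\omega))=g_1(\Theta)$. Its feasible set is $X(\mathcal W)$.

A *midpoint* is a number $\xi\in(\delta/2+\delta\mathbb Z)\cap[0,\Theta]$. Given a midpoint, let $I_i$ be the interval between consecutive multiples of $L_i$ that contains it. Thus $[0,\Theta]=I_0\supset\dots\supset I_s=[\xi-\delta/2,\xi+\delta/2]$.

Put $G_i:=g_i\circ\sigma_{i-1}$. This function agrees on $I_{i-1}$ with an element of $\mathcal H$. In particular, $G_1=g_1$ on $I_0$, and $G_{s+1}=\zeta\cosh(\cdot-\xi)$ on $I_s$.

A wall $w_j$ of stage $i$ equals $(G_i-G_{i+1})(\varphi_j)$ for the corresponding point $\varphi_j\in L_i\mathbb Z\cap I_{i-1}$. Let $\varphi_j'$ be the endpoint of $I_i$ congruent to $\varphi_j$ modulo $2L_i$, and put $d_j:=|\varphi_j-\xi|$ and $d_j':=|\varphi_j'-\xi|$. Since $G_{i+1}$ has period $2L_i$,
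$$w_j=G_i(\varphi_j)-G_{i+1}(\varphi_j'),\qquad d_j'\le\min\{d_j,L_i\}.\tag{8}$$

For $0<\tau\le1$, we attach to $\xi$ the numbers
$$\zeta_\xi:=\frac1{\cosh(\xi-1)},\qquad\zeta_0:=\frac{\zeta_\xi}{1+\tau},\qquad\gamma_\xi:=\frac{\cosh(\Theta-\xi)}{\cosh(\xi-1)}.$$
The *reference point* $\omega^\xi$ is given by $\zeta=\zeta_0$ and
$$g_i=\zeta_0\Big(1+\frac{(s+1-i)\tau}s\Big)\cosh(\cdot-\sigma_{i-1}(\xi)).$$
This formula also holds for $i=s+1$. The reference point satisfies $g_1(1)=1$ and $g_1(\Theta)=\gamma_\xi$. By (8), its slacks $y^\xi_j:=w_j(\omega^\xi)$ satisfy
$$y_j^\xi\ge\zeta_0\Big(\cosh d_j-\cosh d_j'+\frac\tau s\cosh d_j\Big)>0\quad(j\le k),\qquad y_j^\xi=\zeta_0\quad(j>k).\tag{9}$$
On $[1,\Theta]$, the function $\xi\mapsto\log\gamma_\xi$ is strictly decreasing, with slope at least $-2$.

**Lemma 4.1** *If all $w_j(\omega)$ are nonnegative, then*
$$g_1=G_1\ge G_2\ge\dots\ge G_{s+1}\ge\zeta\ge0\quad\text{on }[0,\Theta].\tag{10}$$
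*The program $P(a,\pi)$ is admissible, and its optimal value is $0$.*

*Proof* At multiples of $L_i$, the values of $G_i-G_{i+1}$ are walls. Between consecutive multiples, this function agrees with an element of $\mathcal H$. This proves (10).

For $\omega\in\mathcal W$, inequality (7) with $\xi=\eta=1$ gives
$$|g_1(\varphi)|\le(1+\coth1)\cosh(\varphi-1).\tag{11}$$
Together with (10), this shows that $\mathcal W$ is bounded. By (9), $X(\omega^\xi)\in\operatorname{int}\mathcal K$. The objective is nonnegative by (10). It vanishes at the feasible point with $g_1=\sinh(\Theta-\cdot)/\sinh(\Theta-1)$ and all other components zero. □

We next prove two localization lemmas, which do not involve any barrier. The first one concerns small $\delta$. For a wall $w_j$ of stage $i$, define the weight
$$b_j:=s/\tau\quad\text{if }d_j\le2L_i,\qquad b_j:=2+4/d_j^2\quad\text{otherwise}.$$
In the second case, $d'_j\le d_j/2$, so $\cosh d_j-\cosh d_j'\ge(\cosh d_j-1)/2$. Since $\cosh d_j-1\ge d_j^2/2$, it follows from (9) that, in both cases,
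$$b_j\ge1,\qquad\zeta_0\cosh d_j\le b_jy_j^\xi.\tag{12}$$
Each stage has at most four walls of the first kind. On each side of $\xi$, the distances $d_j$ of its other walls exceed $2L_i,3L_i,\dots$ in turn. Because $\sum_iL_i^{-2}\le\frac43\delta^{-2}$, we obtain
$$\sum_{j\le k}b_j\le\frac{4s^2}\tau+2k+\frac7{\delta^2}.\tag{13}$$

**Lemma 4.2** *Let $\delta\le1$, $\rho\ge2$, $M\ge2$ and $\tau=\delta^2/(32\rho)$. Let $\xi$ be a midpoint such that*
$$\xi\ge2,\qquad\operatorname{dist}(\xi,L_i\mathbb Z)\ge L_i/M\quad(1\le i\le s).\tag{14}$$
*Let $\kappa\in\mathbb R^r$ satisfy $\sum_j\kappa_j\ge\frac34\|\kappa\|_1>0$ and*
$$W:=\sum_{j\le k}b_j|\kappa_j|\le\frac{\|\kappa\|_1}{6(M+1)}.\tag{15}$$
*Put $\Phi(\omega):=\sum_{j=1}^r\kappa_jw_j(\omega)/y_j^\xi$. If $\omega\in\mathcal W$ satisfies $g_1(\Theta)\le\gamma_\xi$ and $\Phi(\omega)\ge\Phi(\omega^\xi)$, then*
$$w^+(\omega)\ge\rho\,w^-(\omega)\ \text{ when }\xi\in\tfrac\delta2+4\delta\mathbb Z,\qquad w^-(\omega)\ge\rho\,w^+(\omega)\ \text{ when }\xi\in\tfrac{3\delta}2+4\delta\mathbb Z.$$

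*Proof* Put $D:=\sum_{j>k}\kappa_j$. Since $b_j\ge1$, we have $D\ge\frac34\|\kappa\|_1-W\ge\frac12\|\kappa\|_1$. Hence
$$(M+1)W\le D/3.\tag{16}$$
Let $\ell(\omega):=g_1(\xi)-\zeta$. This function is nonnegative on $\mathcal W$, and $\ell(\omega^\xi)=\tau\zeta_0$. The proof has three parts.

*Part 1: $\Phi$ is close to a function of $g_1$.* Consider any point of $\mathcal W$, and put $E_i:=G_1-G_{i+1}$. On $I_i$, this function is nonnegative and agrees with an element of $\mathcal H$. Moreover, $E_i(\xi)\le\ell$ and $E_0=0$. By (7) and (14),
$$0\le E_i(\varphi)\le(M+1)\,\ell\cosh(\varphi-\xi),\qquad\varphi\in I_i.$$
For a wall of stage $i$, (8) reads $w_j=g_1(\varphi_j)-g_1(\varphi_j')-E_{i-1}(\varphi_j)+E_i(\varphi_j')$. Therefore,
$$|w_j-g_1(\varphi_j)+g_1(\varphi_j')|\le(M+1)\,\ell\cosh d_j.$$
For $j>k$, we have $w_j=g_1(\xi)-\ell$. Define a linear form on $\mathcal H$ by
$$\Lambda(g):=\frac D{\zeta_0}\,g(\xi)+\sum_{j\le k}\frac{\kappa_j}{y_j^\xi}\big(g(\varphi_j)-g(\varphi_j')\big).$$
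By (12) and (16), every point of $\mathcal W$ satisfies
$$\frac{2D}{3\zeta_0}\,\ell\le\Lambda(g_1)-\Phi\le\frac{4D}{3\zeta_0}\,\ell.\tag{17}$$

*Part 2: $\ell(\omega)$ is small.* There are $t,t'\in\mathbb R$ such that $\Lambda(g)=t\,g(\Theta)+t'g(1)$ on $\mathcal H$. We claim that $t>0$. The function $g=\sinh(\cdot-1)$ satisfies $|g(\varphi)|\le2\cosh(\xi-1)\cosh(\varphi-\xi)$. Hence (12) gives
$$\zeta_0\,t\sinh(\Theta-1)=\zeta_0\Lambda(g)\ge\cosh(\xi-1)\big(D\tanh(\xi-1)-4W\big).$$
The right-hand side is positive, since $\tanh(\xi-1)>3/4$ and $W\le D/9$.

Now let $\omega$ be as in the statement. Since $t>0$, the value of $\Lambda(g_1)-\Phi$ at $\omega$ is at most its value at $\omega^\xi$. By (17),
$$\ell(\omega)\le2\ell(\omega^\xi)\le2\tau\zeta_\xi.\tag{18}$$

*Part 3: the last stage.* The function $g_1-\zeta\cosh(\cdot-\xi)\in\mathcal H$ is nonnegative on $I_s$ and equals $\ell$ at $\xi$. Apply (7) to it at $\varphi=1$, using $1+\coth(\delta/2)\le4/\delta$. With (18), this gives $|\zeta_\xi-\zeta|\le4\ell/\delta\le\zeta_\xi/8$.

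Let $g\in\mathcal H$ agree with $G_s-\zeta\cosh(\cdot-\xi)$ on $I_{s-1}$. It is nonnegative on $I_s$, and $g(\xi)\le\ell$. By (8), a wall of stage $s$ equals
$$w_j=g(\varphi_j)+\zeta\big(\cosh d_j-\cosh(\delta/2)\big).$$
If $d_j=\delta/2$, then (7) and (18) give $w_j\le3\ell\le6\tau\zeta_\xi$. If $d_j=3\delta/2$, they give
$$w_j\ge\zeta\delta^2-10\ell\ge(28\rho-20)\tau\zeta_\xi\ge6\rho\tau\zeta_\xi.$$
The distances $d_j$ of $w^-$ and $w^+$ are $\sigma_{s-1}(\xi)$ and $2\delta-\sigma_{s-1}(\xi)$, respectively. Since $\sigma_{s-1}(\xi)=\operatorname{dist}(\xi,4\delta\mathbb Z)$, the result follows. □

The second localization lemma concerns large $\delta$.

**Lemma 4.3** *Let $\tau=1$, let $\xi\ge1$ be a midpoint, and let $\omega\in\mathcal W$ satisfy $g_1(\Theta)\le\gamma_\xi$.*

(a) *For every $j$, we have $w_j(\omega)\le8s\,y_j^\xi$.*

(b) *Suppose also that $\zeta\ge\zeta_\xi/\Gamma$, where $0<4\Gamma\le e^\delta$. Then, for $1\le i\le s$, the ratio $g_i(0)/g_i(L_{i-1})$ is within the factor $16\Gamma$ of $\exp(2\sigma_{i-1}(\xi)-L_{i-1})$.*

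*Proof* Part (a). The inequality $g_1\le\zeta_\xi\cosh(\cdot-\xi)$ holds at $1$ and at $\Theta$, and hence on $[1,\Theta]$. On $[0,1]$, we have $g_1\le4$ by (11), and $\zeta_\xi\cosh(\cdot-\xi)\ge1$. Thus, by (10),
$$G_i\le4\zeta_\xi\cosh(\cdot-\xi)\quad\text{on }[0,\Theta].\tag{19}$$
For $j\le k$, relations (8), (9) and (19) give $w_j\le8\zeta_0\cosh d_j\le8s\,y_j^\xi$. For $j>k$, we have $w_j=\zeta\le g_1(\xi)\le\zeta_\xi=2y_j^\xi$.

Part (b). On $I_{i-1}$, write $G_i(\varphi)=\alpha e^{\varphi-\xi}+\alpha'e^{\xi-\varphi}$. Then $\alpha+\alpha'\le g_1(\xi)\le\Gamma\zeta$. By (10), $G_i(\xi+\delta/2)\ge\zeta e^{\delta/2}/2$, that is,
$$\alpha(1-e^{-\delta})+(\alpha+\alpha')e^{-\delta}\ge\zeta/2.$$
Hence $\alpha\ge\zeta/4$. By symmetry, $\alpha'\ge\zeta/4$. Combining this with (19) and applying the isometry $\sigma_{i-1}:I_{i-1}\to[0,L_{i-1}]$, we obtain
$$\frac{\zeta_\xi}{2\Gamma}\le\frac{g_i(\varphi)}{\cosh(\varphi-\sigma_{i-1}(\xi))}\le4\zeta_\xi,\qquad0\le\varphi\le L_{i-1}.$$
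It remains to evaluate at both endpoints and to use $e^t/2\le\cosh t\le e^t$ for $t\ge0$. □

## 5 Lower Bounds for Arbitrary Barriers

Both theorems use the same random program. Fix a barrier schedule and the parameters $\delta,s,q,\tau$. There are finitely many midpoints, and neither $\gamma_\xi$ nor $y^\xi$ depends on $(a,\pi)$.

Choose $R>0$ with $|\log y_j^\xi|\le R$ for all $j$ and $\xi$, and put $h=4rR$. Then choose $T$ so large that Lemma 2.1 holds on $Q_{h+2R}$ for all the barriers $F_{\gamma_\xi}$. Finally, draw $(a,\pi)$ as in Proposition 2.1.

For a midpoint $\xi$, let $z^\xi$ be given by (3) with $y=y^\xi$, so that $X(\omega^\xi)=Y(z^\xi)$. This point is feasible for $P(a,\pi)$ and has gap $\gamma_\xi$. By (4), the central point $x[\gamma_\xi]=X(\omega)$ therefore satisfies
$$\omega\in\mathcal W,\qquad g_1(\Theta)\le\gamma_\xi,\qquad F_{\gamma_\xi}(X(\omega))\le F_{\gamma_\xi}(Y(z^\xi)).\tag{20}$$

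We can now prove the main result. It shows that no choice of barrier improves the order of the bound in Proposition 3.2 when $\log(1/\varepsilon)$ is polynomial in $r$.

**Theorem 5.1** *There is an absolute constant $C_0$ with the following property. Let $A\ge1$ be an integer, and suppose that*
$$\rho\ge2,\qquad r\ge C_0\rho A^3,\qquad1\le\log(1/\varepsilon)\le r^A.$$
*For every barrier schedule on a symmetric cone of rank $r$, there is an admissible program whose central path makes at least*
$$\sqrt{\frac r{C_0\rho A^3}}\;\log\frac1\varepsilon$$
*oscillations of amplitude $\rho$ on some $\varepsilon$-window.*

*Proof* We take $C_0:=6^4\cdot10^9$, without trying to optimize it. Put
$$J:=\log\frac1\varepsilon,\quad s:=3A+3,\quad\delta:=3000\sqrt{\frac{\rho s^3}r},\quad\tau:=\frac{\delta^2}{32\rho},\quad M:=64s.$$
Let $q$ be the smallest even integer with $q\ge r^{1/3}$.

Since $s\le6A$, we have $r\ge6\cdot10^9\rho s^3$. It follows that $\delta\le1/24$ and $s\le r^{1/3}/2000$. Hence $2sk\le4s^2r^{1/3}\le10^{-6}r$, and in particular $k<r$. Moreover,
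$$\Theta\ge2\delta r^{A+2/3}\ge6000\,r^A\ge\max\{128,J\}.$$
By (13), every midpoint satisfies
$$s\sum_{j\le k}b_j\le\frac{130\rho s^3}{\delta^2}+2sk\le2\cdot10^{-5}\,r.\tag{21}$$

The number $n:=\Theta/\delta$ of midpoints is a multiple of $4$. For $t>0$, at most $2t$ integers $m\ge0$ satisfy $m+\frac12<t$. Therefore, the proportion of midpoints that violate (14) is at most $4/\Theta+4s/M\le3/32$.

For a midpoint $\xi$, put $\kappa_j:=\kappa_{\pi(j)}(z^\xi)$, computed with the barrier $F_{\gamma_\xi}$. By Proposition 2.1(a), Markov's inequality and (21), the probability that (15) fails is at most
$$6(M+1)\cdot\frac2r\sum_{j\le k}b_j\le780\cdot2\cdot10^{-5}<\frac1{32}.$$
We can therefore fix $(a,\pi)$ so that (15) fails for at most $n/32$ midpoints. Call a midpoint *good* if it satisfies (14) and (15). All but at most $n/8$ midpoints are good.

Let $\xi$ be good, and write $x[\gamma_\xi]=X(\omega)$. The linear form $\Phi$ of Lemma 4.2 equals $-\langle\nabla F_{\gamma_\xi}(Y(z^\xi)),X(\cdot)\rangle$. Hence (20) and convexity give $\Phi(\omega)\ge\Phi(\omega^\xi)$. In view of (1), all the hypotheses of Lemma 4.2 hold.

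Divide $[0,\Theta]$ into $n/4$ intervals of length $4\delta$. At least $n/8$ of them contain only good midpoints. Select the first two midpoints of each of these intervals. This gives an increasing sequence of at least $n/4$ midpoints along which $w^+/w^-$, evaluated at $x[\gamma_\xi]$, is alternately at least $\rho$ and at most $1/\rho$. Each of $w^\pm$ has the form $\langle u,X(\cdot)\rangle$, where $u$ is a positive multiple of some $c_j$.

Along this sequence, $\log\gamma_\xi$ decreases strictly and stays in an interval of length $2\Theta$. That interval is covered by at most $3\Theta/J$ intervals of length $J$. Hence some $\varepsilon$-window contains at least $(n/4)J/(3\Theta)=J/(12\delta)\ge2$ consecutive values $\gamma_\xi$. The number of oscillations on this window is at least
$$\frac J{12\delta}-1\ge\frac J{24\delta}\ge J\sqrt{\frac r{C_0\rho A^3}}.\qquad\square$$

**Corollary 5.1** *Fix an integer $A\ge1$ and $\beta\ge2$. Let $r$ be sufficiently large and $1\le\log(1/\varepsilon)\le r^A$. The following statements hold, with constants that depend only on $A$ and $\beta$.*

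(a) *For every barrier schedule, there are an admissible program and an $\varepsilon$-window on which following the path within the factor $\beta$ takes $\Omega(p^{-1}\sqrt r\log(1/\varepsilon))$ steps of order $p$, for every $p\ge1$.*

(b) *For the logarithmic barrier, $O(\sqrt r\log(1/\varepsilon))$ line segments suffice on every $\varepsilon$-window of every admissible program.*

*Proof* Part (a) follows from Theorem 5.1 with $\rho=2\beta^2$ and Proposition 3.1. Part (b) is Proposition 3.2 with $\rho=\beta$. □

The next theorem places no restriction on the accuracy or on the amplitude. By Proposition 3.1, it implies that the number of steps needed to follow a path is not bounded by a polynomial in $r$, whatever the schedule and however large $\beta$ may be.

**Theorem 5.2** *Let $r\ge22$ and $\rho>1$. For every barrier schedule on a symmetric cone of rank $r$, there is an admissible program whose central path makes at least $2^{r/3}/(64r^2)$ oscillations of amplitude $\rho$ on $]0,\infty[$.*

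*Proof* Take
$$s:=\Big\lfloor\frac{r-1}3\Big\rfloor,\quad q:=2,\quad\tau:=1,\quad C:=16s,\quad\Gamma:=4C^r,\quad\delta:=\log(16\Gamma\rho).$$
Then $k=3s<r$. There are $2^s\ge4r$ midpoints, all greater than $1$. In the construction of the random program, we also require that $R\ge r\log C$.

Call a midpoint $\xi$ *good* if
$$F_{\gamma_\xi}(Y(z^\xi+\chi^{\pi(r)}))>F_{\gamma_\xi}(Y(z^\xi)).$$
By Proposition 2.1(b), we can fix $(a,\pi)$ so that at least $2^s/(2r)$ midpoints are good.

Let $\xi$ be good, and write $x[\gamma_\xi]=X(\omega)$. We claim that $\zeta\ge\zeta_\xi/\Gamma$. Otherwise $w_r(\omega)\le\frac12C^{-r}y_r^\xi$, while Lemma 4.3(a) gives $w_j(\omega)\le\frac12Cy_j^\xi$ for $j<r$. Every coordinate of $X(\omega)$ is then at most half of the corresponding coordinate of $Y(z^\xi+\chi^{\pi(r)})$. Since $z^\xi+\chi^{\pi(r)}\in Q_{h+2R}$, (2) yields
$$F_{\gamma_\xi}(X(\omega))>F_{\gamma_\xi}(Y(z^\xi+\chi^{\pi(r)}))>F_{\gamma_\xi}(Y(z^\xi)).$$
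This contradicts (20) and proves the claim. Thus Lemma 4.3(b) applies at every good midpoint.

Choose $i\in\{1,\dots,s\}$ so that $L:=L_{i-1}$ satisfies $4r\le L/\delta<8r$. Call the multiples of $\delta$ in $]0,L[$ *thresholds*. For a threshold $\theta$ and a good midpoint $\xi$, consider the ratio
$$e^{L-2\theta}g_i(0)/g_i(L)\tag{22}$$
at $x[\gamma_\xi]$. We have $|\sigma_{i-1}(\xi)-\theta|\ge\delta/2$. By Lemma 4.3(b), the ratio is at least $\rho$ if $\sigma_{i-1}(\xi)>\theta$, and at most $1/\rho$ otherwise. By (10) and Farkas' lemma, its numerator and denominator are nonnegative combinations of $w_1,\dots,w_r$. Each therefore has the form $\langle u,X(\cdot)\rangle$ with $u\in\mathcal K\setminus\{0\}$.

Divide $[0,\Theta]$ into intervals of length $L$. There are at most $2^s/(4r)$ of them, and $\sigma_{i-1}$ is injective on each. If such an interval contains $m$ good midpoints, then at least $m-1$ thresholds have images of these midpoints on both sides. The number of pairs formed by an interval and such a threshold is at least
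$$\frac{2^s}{2r}-\frac{2^s}{4r}=\frac{2^s}{4r}.$$
There are fewer than $8r$ thresholds, so one of them occurs for at least $2^s/(32r^2)$ intervals. For this threshold, the ratio (22) passes between $\rho$ and $1/\rho$ within each of these intervals. Since $\gamma_\xi$ is strictly decreasing and $s\ge r/3-1$, the result follows. □

*Remark 5.1* The exponent $r/3$ in Theorem 5.2 equals that obtained for the logarithm in [9]. The result of [10] has the better exponent $r/2$ and allows the barrier to depend on the feasible set, but it requires self-concordance. Neither that result nor Theorem 5.2 contains the other.

*Remark 5.2* The schedule may depend on $\mathcal K$, $\rho$ and $\varepsilon$, but not on the data of the program. The feasible sets in Theorem 5.1 are polytopes of dimension $2s$ with many redundant constraints. They are easy for barriers built from the constraints, such as the universal barrier of the feasible set [1] or the barrier of Lee and Sidford [17]. Our theorems make no claim about such barriers. The data of our programs are real numbers, and their scale depends on the schedule through $T$. We make no claim about their encoding length.

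## 6 Conclusions

We have compared the central paths of all Legendre barriers of a symmetric cone that are chosen independently of the problem data. For large rank $r$ and polynomially bounded $\log(1/\varepsilon)\geq1$, the best worst-case number of segments needed to follow such a path within a fixed factor $\beta\ge2$ is $\Theta(\sqrt r\log(1/\varepsilon))$, and the logarithm attains it. In this range, a method with steps of bounded order can improve on the classical bound only by adapting its barrier to the data or by leaving every fixed-factor neighborhood of the path. At unrestricted accuracy, each of these barriers has paths with exponentially many oscillations. We do not know whether the dependence on $A$ can be removed from Theorem 5.1.
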